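# A Volume–Preserving Gauss–Newton Flow for Homogeneous Complex Polynomial Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The domains of attraction of a regularized Gauss–Newton flow are measured exactly for $m$ homogeneous polynomial equations in $n>m$ complex unknowns. From a Gaussian starting point the flow converges almost surely to a nonzero solution. On the regular solutions, its limit is distributed according to Gaussian–weighted volume. In particular, when $m=n-1$, every regular line of solutions attracts exactly the fraction $1/D$ of the starting points, where $D$ is the Bézout number.

The corresponding Levenberg–Marquardt iteration attains these probabilities to within a prescribed factor and reaches the region of quadratic convergence. The number of steps is polynomial in the dimension, the degree, the reciprocal tolerances, and the regularity modulus of the suitably scaled system at the solution. With extrapolation and exact arithmetic, the flow can be followed with high probability at a cost that is independent of conditioning and polynomial in the logarithm of the accuracy.

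## 1 Introduction

The Gauss–Newton method treats a system
$$F(x)=0 \tag{1}$$
by solving its linearization in the least–squares sense. When there are fewer equations than unknowns the linearization has many solutions, and the usual choice is the shortest:
$$x^{k+1}:=x^k-F'(x^k)^\dagger F(x^k). \tag{2}$$
Burke and Ferris [4] placed this iteration within convex composite optimization,
$$\min_x\ h(F(x)). \tag{$\mathcal P$}$$
They proved that minimum–norm steps converge quadratically near a regular point of the inclusion $F(x)\in C:=\arg\min h$, provided that $C$ is a set of weak sharp minima. The solutions need not be isolated. Their backtracking method keeps this rate if its iterates happen to cluster at such a point.

Three global questions remain. Does the method reach a solution from a distant start? Which solution does it select? How long does this take? Later work has weakened the local hypotheses considerably [7, 17, 18]. The general global results, however, either give only stationarity or assume that the Jacobian is uniformly nondegenerate away from the solutions as well [22, 24].

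In this paper we answer the three questions for one Gauss–Newton method on a class of problems with no such uniform nondegeneracy. Throughout, $F\colon\mathbb C^n\to\mathbb C^m$ with $m<n$, and $F_i$ is a homogeneous polynomial of degree $d_i\ge1$. We set $d:=\max_i d_i$ and $D:=d_1\cdots d_m$, and we assume $d\ge2$. We take $C=\{0\}$, as is the case when $h$ is a norm.

The solution set of $\mathcal P$ is then the cone $Z:=F^{-1}(0)$, and we seek its nonzero points. A point of $Z$ is *regular* in the sense of [4] when $F'$ is surjective there. Square polynomial systems correspond, after homogenization, to $m=n-1$. We make no claim for real unknowns or for general sets $C$.

The method is that of Levenberg and Marquardt [16, 19], with one particular rule tying the regularization parameter to the step length. For small steps it follows the flow
$$\dot x=-\tfrac12\big(I+tF'(x)^*F'(x)\big)^{-1}F'(x)^*F(x),\qquad x(0)=x^0 . \tag{3}$$
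We prove the following for a Gaussian starting point.

1. For every $F$, the flow converges almost surely to a nonzero solution. On the regular part of $Z$, the limit is distributed according to Gaussian–weighted volume, with no dependence on $F'$. If $m=n-1$, each regular line of solutions has a domain of attraction of measure exactly $1/D$ (Theorem 4.1 and Corollary 4.2).
2. The Levenberg–Marquardt iteration followed by (2) finds regular solutions with nearly these probabilities. Its cost is polynomial in the regularity modulus of the scaled system at the solutions concerned (Theorem 5.2). For bounded degree, it solves a random square system in polynomially many steps with high probability (Corollary 5.3).
3. With extrapolation, and in exact arithmetic, the flow can be followed up to time $T$ with high probability in a number of steps polynomial in $n$, $d$ and $\log T$. No regularity is assumed (Theorem 6.5). Since the residual is $O(T^{-1/2})$, the cost is polylogarithmic in the accuracy.

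The closest precedents for the first result concern one complex variable. Basins of equal area were found for the gradient flow of a random entire function in [21], and on the sphere in [11]. The latter result is the case $n=2$, $m=1$ of Corollary 4.2. Starting sets from which Newton's method finds every root of a polynomial are constructed in [12]. In several variables, Armentano and Shub [1] point to the lack of control over the basins as an obstacle in the analysis of Newton paths. We know of no earlier descent method in several variables for which the measures of the basins have been determined.

Homotopy methods follow the zeros of an auxiliary system, and do not descend on the residual. They can return uniformly distributed roots [2] and have polynomial average cost [2, 3, 15]. For a fixed system, the bound in [3] is quadratic in the largest condition number of its roots. A logarithmic bound in one variable is given in [13].

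The geometric mechanism behind our results is classical. Transport along the normals of a family of complex submanifolds preserves the symplectic form, and hence the volume. This is Moser's argument [20], in the form used for degenerations of varieties by Ruan [23] and by Harada and Kaveh [9], who also extend the transport to the singular fiber. Our contribution is to recognize (3) as such a transport and to derive the distributional and complexity results above. The proofs use no symplectic geometry.

Section 2 derives the method from the minimum–norm step, and Section 3 establishes two conservation laws. The domains of attraction are measured in Section 4. Section 5 treats the discrete iteration and its quadratic convergence, and Section 6 the extrapolated method.

Our notation is as follows. We write $\langle y,x\rangle:=\sum_j\bar y_jx_j$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. The adjoint and pseudoinverse of $A$ are $A^*$ and $A^\dagger$. A *standard Gaussian* vector in $\mathbb C^n$ has density $\pi^{-n}e^{-\|x\|^2}$, and $\mathrm{vol}_k$ is $2k$–dimensional Hausdorff measure. The expression $\mathrm{poly}(\cdot)$ stands for a fixed polynomial in its arguments.

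For a smooth real function $u$, we let $\bar\partial u$ be the vector with entries $\bar\partial_ju:=\partial u/\partial\bar x_j$, and $Lu$ the Hermitian matrix with entries $\bar\partial_j\partial_ku$. The derivative of $u$ in the direction $v$ is $2\,\mathrm{Re}\langle\bar\partial u,v\rangle$. The real divergence of a vector field $v$ is $2\,\mathrm{Re}\sum_k\partial_kv_k$.

We use two classical facts [5]. First, an algebraic set $Y\subset\mathbb C^n$ of pure dimension $k$ satisfies
$$\mathrm{vol}_k\{x\in Y\mid \|x\|\le r\}\le(\deg Y)\,\pi^kr^{2k}/k!\,, \tag{4}$$
with equality if $Y$ is a cone. The second is Bézout's theorem. If $j$ polynomials define a set of pure codimension $j$, its degree is at most the product of their degrees. Equality holds if they are homogeneous and their Jacobian has rank $j$ on a dense subset of that set.

## 2 The Basic Algorithm

Write $J:=F'(x)$. For $t\ge0$, introduce a slack variable $w\in\mathbb C^m$ and relax (1) to
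$$\sqrt t\,F(x)-w=0 . \tag{5}$$
Every solution of (5) is regular, whatever the rank of $J$. At $t=0$ every point $(x^0,0)$ is a solution. If $t\to\infty$ while $w$ stays bounded, then $F(x)\to0$.

For $t>0$, the velocity of any differentiable curve of solutions of (5) satisfies
$$\dot w=\sqrt t\,J\dot x+\frac{F(x)}{2\sqrt t}\,. \tag{6}$$
As in (2), we choose the solution $(\dot x,\dot w)$ of (6) having least norm. Eliminating $\dot w$ and minimizing over $\dot x$ gives $\dot x=V(x,t)$, where
$$V(x,t):=-\tfrac12\,G^{-1}J^*F(x),\qquad G=G(x,t):=I+tJ^*J . \tag{7}$$
This is the flow (3). We denote its trajectory by $x(t)$ and set $w(t):=\sqrt t\,F(x(t))$. It is a descent flow, since $\frac{d}{dt}\|F\|^2=-\langle J^*F,G^{-1}J^*F\rangle$. Its simplest discretization is the following.

**Algorithm 1:** Let $\delta>0$, $t_0\ge0$, and $x^0\in\mathbb C^n$ be given. For $k=0,1,\dots$, perform the following steps.

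(1) Set $x^{k+1}:=x^k+\delta V(x^k,t_k)$.

(2) Set $t_{k+1}:=t_k+\delta$.

For $t_k>0$, Step 1 moves along the minimizer $s$ of
$$\|F(x^k)+F'(x^k)s\|^2+\lambda_k\|s\|^2,\qquad\lambda_k:=1/t_k,$$
with step length $\alpha_k:=\delta/(2t_k)$. Thus Algorithm 1 is a damped Levenberg–Marquardt method with the rule $\lambda_{k+1}=\lambda_k/(1+2\alpha_k)$. Each step requires one evaluation of $F$ and $F'$ and one linear solve.

## 3 Two Conservation Laws

The first law comes from homogeneity. Define
$$E(x,t):=\|x\|^2+t\sum_{i=1}^md_i|F_i(x)|^2 .$$
Euler's identity states that $(Jx)_i=d_iF_i(x)$. Hence
$$\bar\partial E=x+tJ^*Jx=Gx . \tag{8}$$

**Proposition 3.1** *The function $E$ is constant along every trajectory of (3). In particular, the trajectory exists for all $t\ge0$ and satisfies*
$$\|x(t)\|^2+t\|F(x(t))\|^2\le\|x^0\|^2 . \tag{9}$$

**Proof** By (7) and (8),
$$\frac{dE}{dt}=\sum_id_i|F_i|^2+2\,\mathrm{Re}\langle Gx,V\rangle=\sum_id_i|F_i|^2-\mathrm{Re}\langle Jx,F\rangle=0 .$$
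The remaining claims follow from $d_i\ge1$. □

The second law comes from holomorphy, through the following identity.

**Lemma 3.2** *For every smooth real function $u$ on $\mathbb C^n$,*
$$\operatorname{div}\big((\det G)\,G^{-1}\bar\partial u\big)=2(\det G)\operatorname{tr}(G^{-1}Lu). \tag{10}$$

**Proof** We have $G=L(\|x\|^2+t\|F\|^2)$, so $\partial_kG_{ab}$ is symmetric in $k$ and $b$. For each $j$,
$$\sum_k\partial_k\big((\det G)\,G^{-1}_{kj}\big)=\det G\sum_{a,b,k}\big(G^{-1}_{ba}G^{-1}_{kj}-G^{-1}_{ka}G^{-1}_{bj}\big)\,\partial_kG_{ab}=0,$$
because the expression in parentheses is antisymmetric in $k$ and $b$. Thus only the derivatives of $\bar\partial u$ contribute to the divergence, and they give (10). □

**Proposition 3.3** *If $x^0$ is standard Gaussian, then $x(t)$ has the density*
$$\rho(x,t):=\pi^{-n}e^{-E(x,t)}\det G(x,t). \tag{11}$$

**Proof** Take $u=\|F\|^2$ in (10). Then $\bar\partial u=J^*F$ and $Lu=J^*J=\partial_tG$, so
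$$\operatorname{div}\big((\det G)V\big)=-(\det G)\operatorname{tr}(G^{-1}\partial_tG)=-\partial_t\det G .$$
Together with Proposition 3.1, this gives
$$\partial_t\rho+\operatorname{div}(\rho V)=0 . \tag{12}$$
Conservation of $E$ prevents escape to infinity in either time direction, so $x^0\mapsto x(t)$ is a diffeomorphism of $\mathbb C^n$. By (12) and Liouville's formula, it carries the Gaussian density $\rho(\cdot,0)$ to $\rho(\cdot,t)$. □

**Remarks:**

1. The measure $\det G\,dx$ is the volume on the solution set of (5). The proof shows that minimum–norm steps preserve this volume.
2. Proposition 3.1 also holds over the reals. Proposition 3.3 does not, since it relies on the absence of second derivatives of $F$ from $L\|F\|^2$.

## 4 Domains of Attraction

For a Borel set $S$ of regular points of $Z$, define
$$\nu(S):=\frac1{D\,\pi^{n-m}}\int_Se^{-\|x\|^2}\,d\mathrm{vol}_{n-m}(x). \tag{13}$$
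For a surjective linear map, this would be the law of the orthogonal projection of a Gaussian vector onto the kernel. Our main result is that the same formula governs the nonlinear flow.

**Theorem 4.1** *Let $F\colon\mathbb C^n\to\mathbb C^m$ be any homogeneous polynomial system with $m<n$.*

*(i) The limit $(x_\infty,w_\infty):=\lim_{t\to\infty}(x(t),w(t))$ exists, uniformly for $x^0$ in bounded sets, and $x_\infty\in Z$.*

*Now let $x^0$ be standard Gaussian.*

*(ii) For all $t\ge0$ and $a>0$,*
$$\Pr\big(\|x(t)\|^2\le a\big)\le a^{n-m}(1+a)^m . \tag{14}$$
*Consequently $x_\infty\ne0$ almost surely.*

*(iii) For every Borel set $S$ of regular points of $Z$, one has $\Pr(x_\infty\in S)=\nu(S)$. More precisely, for every Borel set $W\subset\mathbb C^m$,*
$$\Pr(x_\infty\in S,\ w_\infty\in W)=\nu(S)\,\frac D{\pi^m}\int_We^{-\sum_id_i|w_i|^2}dw . \tag{15}$$

*(iv) If the regular points are dense in $Z$, then $x_\infty$ is almost surely regular. It lies in a given irreducible component $Y$ of $Z$ with probability $(\deg Y)/D$.*

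**Proof** For (i) we combine the minimum–norm property with a comparison curve, in the manner of Kurdyka [14]. Fix $R>0$. For $t>0$, let $M(t)$ be the maximum, over the compact set $\{x\mid E(x,t)\le R^2\}$, of the norm of the least–norm solution of (6).

By semialgebraic choice [6], there is a maximizer $\hat x(t)$ that is semialgebraic in $t$. The curve $\hat z(t):=(\hat x(t),\sqrt t\,F(\hat x(t)))$ is bounded and semialgebraic. For $t$ beyond some $t_1$ it is therefore $C^1$ with monotone real coordinates [6], and so it has finite length there.

The velocity of $\hat z$ solves (6) at $\hat x(t)$. Hence $M(t)\le\|\hat z'(t)\|$, and $\int_{t_1}^\infty M<\infty$. By Proposition 3.1, $M(t)$ bounds the speed of $(x(t),w(t))$ whenever $\|x^0\|\le R$. This proves uniform convergence, and (9) gives $x_\infty\in Z$.

To prove (ii), expand in principal minors:
$$\det G=\det(I+tJJ^*)=\sum_{K\subset\{1,\dots,m\}}t^{|K|}\det(J_KJ_K^*).$$
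Here $J_K$ is the Jacobian of the subsystem $F_K$, and $\det(J_KJ_K^*)$ is the coarea factor of $F_K$ as a real map. Put $j:=|K|$ and $D_K:=\prod_{i\in K}d_i$. Since $E\ge t\sum_{i\in K}d_i|F_i|^2$, the coarea formula bounds the contribution of $K$ to the left side of (14) by
$$\pi^{-n}\int_{\mathbb C^j}e^{-\sum_{i\in K}d_i|w_i|^2}\,\mathrm{vol}_{n-j}\{x\mid F_K(x)=w/\sqrt t,\ \|x\|^2\le a\}\,dw .$$
(At $t=0$ only the empty set $K$ contributes.)

By Sard's theorem, almost every fiber is empty or smooth of codimension $j$. Its degree is then at most $D_K$, so by (4) the volume is at most $D_K(\pi a)^{n-j}$. The Gaussian factor integrates to $\pi^j/D_K$. Thus $K$ contributes at most $a^{n-j}$, and summation gives (14). By Fatou's lemma the same bound holds for $\Pr(\|x_\infty\|^2<a)$, and we let $a\to0$.

For (iii), let $\Omega$ be the open set on which $J$ is surjective. Let $\varphi\ge0$ be continuous with compact support in $\Omega\times\mathbb C^m$. On compact subsets of $\Omega$ we have $\det G=(1+O(1/t))\,t^m\det(JJ^*)$. Proposition 3.3 and the coarea formula give
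$$\mathbb E\,\varphi(x(t),w(t))=\frac{1+O(1/t)}{\pi^n}\int_{\mathbb C^m}e^{-\sum_id_i|w_i|^2}\int_{F=w/\sqrt t}\varphi(x,w)e^{-\|x\|^2}d\mathrm{vol}_{n-m}(x)\,dw .$$
Since $F$ is a submersion on $\Omega$, the inner integral converges boundedly to the corresponding integral over $Z$. By (i), the left side tends to $\mathbb E\,\varphi(x_\infty,w_\infty)$. As $\varphi$ was arbitrary, (15) follows.

Under the hypothesis of (iv), each component $Y$ is a cone of dimension $n-m$ whose nonregular points have zero volume. The equality case of (4) gives
$$\int_Ye^{-\|x\|^2}d\mathrm{vol}_{n-m}=\pi^{n-m}\deg Y.$$
So the regular points of $Y$ receive probability $(\deg Y)/D$. By Bézout's theorem these probabilities sum to one. □

**Corollary 4.2** *Let $m=n-1$, and let $\zeta$ be a regular point of $Z$. The starting points from which (3) converges to a nonzero multiple of $\zeta$ form an open set of Gaussian measure exactly $1/D$. If every nonzero point of $Z$ is regular, then $\lceil D\log(D/\eta)\rceil$ independent Gaussian starts find all $D$ lines of solutions with probability at least $1-\eta$.*

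**Proof** The nonzero multiples of $\zeta$ are regular. They form a relatively open subset of $Z$ of $\nu$–measure $1/D$. The map $x^0\mapsto x_\infty$ is continuous by Theorem 4.1(i), so the first claim follows from part (iii). A given line is missed by $N$ starts with probability at most $e^{-N/D}$, which gives the second. □

Thus an ill–conditioned regular root attracts exactly as many starting points as a well–conditioned one.

The theorem also applies to an inhomogeneous complex polynomial map $\tilde F$ with at least as many unknowns as components. Choose $y\in\arg\min h$ and homogenize $\tilde F-y$. Every limit off the hyperplane at infinity gives a global minimizer of $h\circ\tilde F$. This happens almost surely if the hypothesis of (iv) holds and no component of $Z$ lies in that hyperplane.

## 5 Quadratic Convergence

For quantitative statements we fix a scale. Let $\eta\in(0,1/8)$ and $R:=\sqrt{2n/\eta}$, so that $\Pr(\|x^0\|>R)\le\eta$. From now on we assume
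$$\|F(x)\|\le1\quad\text{whenever }\|x\|\le R+2 . \tag{16}$$
This is arranged by multiplying $F$ by a constant, which only rescales time in (3). If $\|F\|\le1$ on the unit ball, the factor $(R+2)^{-d}$ suffices. Cauchy's estimates give
$$\|F^{(j)}(x)\|\le j^j\quad\text{for }\|x\|\le R+1,\ j\ge1 . \tag{17}$$

The *regularity modulus* at a regular point $x$ is $\|F'(x)^\dagger\|$, computed for the scaled system. The next lemma joins the flow to a quantitative form of the local theorem of [4].

**Lemma 5.1** *Assume (16) and $\|x^0\|\le R$. Suppose that $x_\infty$ is regular with modulus at most $\kappa$. Let $\epsilon\in(0,1)$ and $\epsilon':=\epsilon/(40\kappa^2)$. If $t\ge(4\kappa R/\epsilon')^2$ and $\|\hat x-x(t)\|\le\epsilon'/2$, then (2), started at $\hat x$, converges quadratically to a regular point $x^*\in Z$ with $\|x^*-x_\infty\|\le\epsilon$. If $m=n-1$, then $x^*$ is a nonzero multiple of $x_\infty$.*

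**Proof** By (17), $\kappa\ge1$. Let $\mathcal N$ be the ball of radius $1/(8\kappa)$ about $x_\infty$. On $\mathcal N$ we have $\|J-F'(x_\infty)\|\le1/(2\kappa)$, so $J$ is surjective and $\|J^\dagger\|\le2\kappa$.

While the trajectory lies in $\mathcal N$, we have $\|G^{-1}J^*\|\le2\kappa/t$. Then (9) gives $\|\dot x\|\le\kappa Rt^{-3/2}$. Integrating backward from infinity shows that the trajectory remains in $\mathcal N$ down to the given time $t$, with
$$\|x(t)-x_\infty\|\le2\kappa R/\sqrt t\le\epsilon'/2 .$$
Hence $\|\hat x-x_\infty\|\le\epsilon'$ and $\|F(\hat x)\|\le\epsilon'$.

Let $s^j$ be the steps of (2) and $r_j$ the residual norms. As long as the iterates lie in $\mathcal N$,
$$\|s^j\|\le2\kappa r_j,\qquad r_{j+1}\le2\|s^j\|^2\le8\kappa^2r_j^2 .$$
By induction, $r_j\le2^{-j}\epsilon'$ and all iterates lie within $\epsilon'+4\kappa\epsilon'\le\epsilon/(8\kappa)$ of $x_\infty$. They converge to some $x^*\in Z\cap\mathcal N$. Since $\|s^{j+1}\|\le4\kappa\|s^j\|^2$, the rate is quadratic [4, Lemma 4.1].

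If $m=n-1$, write $x^*=ax_\infty+v$ with $v$ orthogonal to $\mathbb Cx_\infty=\ker F'(x_\infty)$. Both $x^*$ and $ax_\infty$ are zeros of $F$ in $\mathcal N$. Integrating $F'$ between them gives
$$\|v\|/\kappa\le\|F'(x_\infty)v\|\le\|v\|/(2\kappa),$$
so $v=0$. Finally, $x^*\neq0$ because the origin is not regular when $d\ge2$. □

In the next theorem we do not show that the iterates shadow a trajectory. We compare their distribution with $\rho$, for which the errors only add from step to step.

**Theorem 5.2** *Let $\kappa\ge1$ and $\epsilon\in(0,1)$. There are $\delta>0$ and $N\le\mathrm{poly}(n,d,\kappa,1/\epsilon,1/\eta)$, depending only on these five numbers, with the following property. Let $F$ satisfy (16). Take $N$ steps of Algorithm 1 from $t_0=0$ and a standard Gaussian $x^0$, and continue with (2).*

*(i) Let $S$ be a Borel set of regular points of $Z$ with modulus at most $\kappa$ and $\|x\|^2\le n/\eta$. With probability at least $(1-2\eta)\nu(S)$, the iterates converge quadratically to a regular solution within distance $\epsilon$ of $S$.*

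*(ii) Let $m=n-1$, and let $\zeta\in Z$ be a regular unit vector with modulus at most $\kappa\eta^{d/2}$. With probability at least $(1-4\eta)/D$, the iterates converge quadratically to a nonzero multiple of $\zeta$.*

**Proof** Let $T:=(4\kappa R/\epsilon')^2$, as in Lemma 5.1. Work in real coordinates on $\{\|x\|\le R+1\}\times[0,T]$. Let $B\ge1$ bound $V$, its first derivative, and the second derivatives of $E$ and $\log\rho$ on this set. By (17) and $\|G^{-1}\|\le1$, we can take $B=\mathrm{poly}(n,d,R,T)$. Let $N$ be the least integer for which $\delta:=T/N$ satisfies $3nB^3T\delta\le\eta$. In particular, $\delta B\le1/4$.

The map $\Psi_k(x):=x+\delta V(x,t_k)$ is injective on the ball $\|x\|<R+\frac12$. On this ball,
$$|E(\Psi_k(x),t_{k+1})-E(x,t_k)|\le B^3\delta^2, \tag{18}$$
$$|\log\rho(\Psi_k(x),t_{k+1})+\log\det\Psi_k'(x)-\log\rho(x,t_k)|\le3nB^3\delta^2 . \tag{19}$$
Indeed, the terms of first order in $\delta$ vanish by Proposition 3.1 and (12). The Taylor remainders of $E$ and $\log\rho$ are at most $B^3\delta^2$. The remainder of the real log–determinant is at most $2n(\delta B)^2$.

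We claim that every $x^N$ with $E(x^N,T)\le R^2$ is the endpoint of an orbit lying in this ball. Argue backward in $k$, and suppose that
$$E(x^{k+1},t_{k+1})\le R^2+(N-k-1)B^3\delta^2 .$$
Then $\|x^{k+1}\|<R+\frac14$. The map $x\mapsto x^{k+1}-\delta V(x,t_k)$ is a contraction of the closed ball of radius $\frac14$ about $x^{k+1}$. Its fixed point $x^k$ satisfies $\Psi_k(x^k)=x^{k+1}$, and (18) continues the induction.

Summing (19) along these orbits and changing variables, we obtain
$$\Pr(x^N\in S')\ge e^{-\eta}\Pr(x(T)\in S')\quad\text{for Borel }S'\subset\{x\mid E(x,T)\le R^2\}. \tag{20}$$
Take $S':=\{x(T)\mid\|x^0\|\le R,\ x_\infty\in S\}$. Proposition 3.1 gives
$$\|x^0\|^2=\|x_\infty\|^2+\sum_id_i|w_{\infty,i}|^2 .$$
Conditionally on $x_\infty\in S$, the last sum has mean $m$ by (15). It therefore exceeds $n/\eta$ with probability at most $\eta$. Hence $\Pr(x(T)\in S')\ge(1-\eta)\nu(S)$. Part (i) now follows from (20) and Lemma 5.1.

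For (ii), take $S:=\{a\zeta\mid\eta\le|a|^2\le n/\eta\}$. Then $\nu(S)\ge(1-2\eta)/D$. Since $F'(a\zeta)=\operatorname{diag}(a^{d_i-1})F'(\zeta)$, the modulus on $S$ is at most $\kappa$. The argument for (i) and the last assertion of Lemma 5.1 complete the proof. □

Only the modulus at the solutions in question enters. The other solutions, and the points in between, may be arbitrarily degenerate.

**Corollary 5.3** *Fix $d$ and let $m=n-1$. Let the real and imaginary parts of the coefficients of $F$ in the Bombieri–Weyl basis be independent standard normal variables. Scale $F$ by a suitable constant depending on $n,d,\eta$. Then, with probability at least $1-6\eta$, a number of steps of Algorithm 1 polynomial in $n/\eta$ leads from a Gaussian start to a point from which (2) converges quadratically to a nonzero solution.*

**Proof** Almost surely $Z$ consists of $D$ regular lines. By [3, Theorem 3.6], the average of $\|F'(\zeta)^\dagger\|^2$ over unit representatives of these lines has expectation at most $en/2$. So the expected fraction of lines on which it exceeds $en/(2\eta)$ is at most $\eta$.

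The squared Bombieri–Weyl norm of $F$ has mean at most $2n^{d+1}$, and it bounds $\|F\|^2$ on the unit ball. Dividing $F$ by $(R+2)^d(2n^{d+1}/\eta)^{1/2}$ therefore secures (16) with probability at least $1-\eta$. Apply Theorem 5.2(ii) to each of the remaining lines, with $\epsilon=\frac12$ and $\kappa=(n/\eta)^{O(d)}$, and add the probabilities. □

## 6 An Extrapolation Strategy

The steps in Theorem 5.2 are short because the derivatives of $V$ grow with $t$. We now show that a typical trajectory is much smoother than the field that generates it. The following algorithm exploits this by extrapolating from a burst of short steps, a device used in [8]. Here $\Delta^ju^0$ is the $j$th forward difference of a sequence $u^0,u^1,\dots$.

**Algorithm 2:** Let an integer $p\ge1$, numbers $\sigma,\tau\in(0,1)$, and $x^0\in\mathbb C^n$ be given. Set $t_0:=0$. For $k=0,1,\dots$, perform the following steps.

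(1) Starting from $u^0:=x^k$ at time $t_k$, take $p$ steps of Algorithm 1 with $\delta:=\sigma(1+t_k)$. Call the results $u^1,\dots,u^p$.

(2) Set
$$x^{k+1}:=\sum_{j=0}^p\frac{(\tau/\sigma)^j}{j!}\,\Delta^ju^0,\qquad t_{k+1}:=t_k+\tau(1+t_k).$$

The analysis starts from a bound on the average size of derivatives under $\rho$. It is an analogue of the Ahlfors–Shimizu bound for the spherical derivative [10]. The bound does not depend on $F$ or $t$.

**Lemma 6.1** *Let $U=P_1/P_0$, where $P_1$ is a vector of polynomials and $P_0\not\equiv0$ is a scalar polynomial, all of degree at most $q$. Then, for every $t\ge0$,*
$$\int\frac{\|U'G^{-1/2}\|_{HS}^2}{(1+\|U\|^2)^2}\,\rho(x,t)\,dx\le q . \tag{21}$$

**Proof** For $a>0$, let $u:=\log(a+|P_0|^2+\|P_1\|^2)$. This function is smooth and plurisubharmonic. By (8) and (10),
$$\operatorname{div}(\rho\,G^{-1}\bar\partial u)=2\rho\big(\operatorname{tr}(G^{-1}Lu)-\mathrm{Re}\langle x,\bar\partial u\rangle\big).$$
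The field and its derivatives have Gaussian decay, so the divergence integrates to zero.

Now $2\,\mathrm{Re}\langle x,\bar\partial u\rangle$ is the derivative of $u(rx)$ at $r=1$. The mean of $u(re^{i\phi}x)$ over $\phi$ is convex in $\log r$, and it is at most $2q\log r+O(1)$ as $r\to\infty$. Its slope is therefore at most $2q$. Since $\rho$ is invariant under $x\mapsto e^{i\phi}x$, we conclude that
$$\int\operatorname{tr}(G^{-1}Lu)\,\rho\,dx\le q .$$

As $a\to0$, at points where $P_0\ne0$, the matrix $Lu$ tends to $L\log(1+\|U\|^2)$. By the Cauchy–Schwarz inequality, this limit dominates $U'^*U'/(1+\|U\|^2)^2$. Fatou's lemma gives (21). □

We use the lemma to show that the solution set of (5) has large coordinate patches along most trajectories. For $b>0$, put $\Phi_b(x):=(x,\sqrt b\,F(x))$.

**Definition 6.2** *A point $\bar x$ is* $\theta$–flat at level $b$ *if there is a holomorphic map $\xi$ from the open unit ball of $\mathbb C^n$ to $\mathbb C^n$, with $\xi(0)=\bar x$, such that $\psi:=\Phi_b\circ\xi$ satisfies*
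$$\|\psi(y)-\psi(0)\|\le1\ \text{ for all }y,\qquad\|\psi'(0)v\|\ge\theta\|v\|\ \text{ for all }v .$$

By Cauchy's estimate, necessarily $\theta\le1$.

**Proposition 6.3** *For $T\ge2$ there is a $\theta\ge1/\mathrm{poly}(n,d,1/\eta,\log T)$ with the following property. Let $F$ satisfy (16), and let $x^0$ be standard Gaussian. Outside an event of probability at most $2\eta$, we have $\|x^0\|\le R$, and $x(t)$ is $\theta$–flat at level $1+t$ for every $t\in[0,T]$.*

**Proof** Let $\ell:=\lceil\log_2(1+T)\rceil+2$. The intervals $\mathcal I=[b/2-1,\,b-1]$ with $b=2,4,\dots,2^{\ell-2}$ cover $[0,T]$. Let $A$ be an $n\times(n+m)$ matrix of independent standard Gaussian entries, independent of $x^0$. This matrix is used only in the proof.

Fix one interval, and write $\Phi:=\Phi_b$ and $Q:=A\Phi$. Almost surely, $\chi:=\det Q'$ is not identically zero. Define
$$U_0:=\Phi,\qquad U_{i+1}:=U_i'\,(Q')^{-1}.$$
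Thus $U_i(x)$ is the $i$th derivative of $\Phi\circ Q^{-1}$ at $Q(x)$, taken for the local inverse through $x$. We regard it as a vector with the Hilbert–Schmidt norm. By induction, $\chi^{2i}U_i$ is a polynomial of degree at most $d+2ind$. So $U_1,\dots,U_\ell$ have the common denominator $\chi^{2\ell}$, with all degrees at most $q:=3\ell nd$.

We first bound these derivatives at a fixed time $t\in\mathcal I$. Let $K\ge2\sqrt\ell$ be a number to be chosen. For fixed $x$, we have $U_1=W(AW)^{-1}$, where the columns of $W$ are an orthonormal basis of the range of $\Phi'(x)$.

The matrix $AW$ is square with independent standard Gaussian entries. The squared norm of each row of its inverse is the reciprocal of the squared distance from a column to the span of the others. That squared distance is exponentially distributed with mean one. Hence
$$\Pr(\|U_1(x(t))\|>K)\le n^2/K^2 .$$

Since $t\le b$, we have $G\preceq\Phi'^*\Phi'$, and so $\|G^{1/2}(Q')^{-1}\|\le\|U_1\|$. It follows that
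$$\|U_{i+1}\|\le\|U_i'G^{-1/2}\|_{HS}\,\|U_1\| .$$
Put $a_i:=K^{2i-1}$. Consider the event that, at $x(t)$,
$$\|U_1\|\le K,\qquad\|U_i\|\le a_i,\qquad\|U_{i+1}\|>a_{i+1}.$$
On this event the quotient in (21), formed for $U_i/a_i$, exceeds $K^2/4$. By Proposition 3.3 and Lemma 6.1, applied for fixed $A$, the event has probability at most $4q/K^2$.

Let $U:=(U_1/a_1,\dots,U_\ell/a_\ell)/(2\sqrt\ell)$. A union bound gives
$$\Pr\big(\|U(x(t))\|>\tfrac12\big)\le\alpha:=\frac{n^2+4\ell q}{K^2}\qquad\text{for each }t\in\mathcal I . \tag{22}$$

Next we pass from a fixed time to the whole interval. If $\|x^0\|\le R$, then (9), (16) and (17) give
$$\|G^{1/2}\dot x\|=\tfrac12\|G^{-1/2}J^*F\|\le\tfrac12\min\{1,R/t\}\le\frac R{1+t}\,. \tag{23}$$
Note that $\|U\|\to\infty$ at the zeros of $\chi$, because $\|U_1\|\ge\|(Q')^{-1}\|$. Suppose that $\|U\|\le\frac12$ at the left end of $\mathcal I$, and that $U$ fails to stay defined with $\|U\|<1$ throughout $\mathcal I$. Then $\|U\|$ must cross from $\frac12$ to $1$, and (23) yields
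$$\frac12\le\int_{\mathcal I}\mathbf 1_{\{1/2<\|U\|<1\}}\,\|U'G^{-1/2}\|_{HS}\,\frac{R\,dt}{1+t}\,.$$
By (21), (22) and the Cauchy–Schwarz inequality, the right side has expectation at most $2R\sqrt{q\alpha}$. By Markov's inequality, such a crossing has probability at most $4R\sqrt{q\alpha}$.

Also, $\Pr(\|A\|>K)\le2n^2/K^2$. Choose $K=\mathrm{poly}(n,d,1/\eta,\log T)$ so that
$$\ell\big(\alpha+4R\sqrt{q\alpha}\big)+2n^2/K^2\le\eta .$$
With probability at least $1-2\eta$, we then have $\|x^0\|\le R$, $\|A\|\le K$, and
$$\|U_i(x(t))\|\le K^{2i}\quad\text{for }1\le i\le\ell,\text{ on every interval }\mathcal I . \tag{24}$$

It remains to deduce flatness from these finitely many derivatives. Fix $t\in\mathcal I$ and put $\bar x:=x(t)$. Let
$$g(y):=\Phi(\bar x)+\sum_{i=1}^\ell\frac1{i!}U_i(\bar x)[y,\dots,y],$$
and let $g_1$ consist of the first $n$ components of $g$. For $\|y\|\le1/(4K^2)$, (24) gives $\|g(y)-\Phi(\bar x)\|\le e^{1/4}-1<\frac13$. By (16), it follows that $\|\Phi(g_1(y))-g(y)\|\le3\sqrt b$ on this ball.

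Since $g$ is the Taylor polynomial of $\Phi\circ Q^{-1}$, the difference $\Phi\circ g_1-g$ vanishes to order $\ell+1$ at the origin. By the Schwarz lemma, its norm is at most $3\sqrt b\,2^{-\ell-1}\le\frac12$ on the ball of half the radius.

Hence $\xi(y):=g_1(y/(8K^2))$ satisfies the first condition of Definition 6.2 at level $b$. Moreover, $A(\Phi\circ\xi)'(0)=I/(8K^2)$, so the second condition holds with the constant $1/(8K^3)$. Passing to the level $1+t\in[b/2,b]$ preserves the first condition and loses at most a factor $\sqrt2$ in the second. We may therefore take $\theta:=1/(12K^3)$. The conclusion does not involve $A$, so Fubini's theorem gives the assertion for $x^0$ alone. □

At a flat point, Algorithm 2 can take a long step. The proof of the next lemma is given in the Appendix.

**Lemma 6.4** *There is an absolute constant $c\in(0,\frac12)$ with the following property. Assume (16), $\|x^0\|\le R$ and $t_k\le T$. Suppose that $x(t_k)$ is $\theta$–flat at level $1+t_k$. Let*
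$$\tau:=\frac{c\,\theta^4}R,\qquad\gamma:=\frac{c\,\theta^3}{1+T},\qquad\sigma:=\Big(\frac c{p(1+T)^2}\Big)^{p+1}.$$
*If $\|x^k-x(t_k)\|\le\gamma$, then Algorithm 2 gives*
$$\|x^{k+1}-x(t_{k+1})\|\le\gamma^{-1}\|x^k-x(t_k)\|+2^{1-p}.$$

**Theorem 6.5** *Let $T\ge2$ and $\epsilon\in(0,\frac12)$. There are parameters $p,\sigma,\tau$, depending only on $n,d,\eta,T,\epsilon$, with the following property. Let $N$ be the first index with $t_N\ge T$. The total number of Levenberg–Marquardt steps in Algorithm 2 is*
$$pN\le\mathrm{poly}\big(n,\,d,\,1/\eta,\,\log T,\,\log(1/\epsilon)\big).$$
*For every $F$ satisfying (16) and a standard Gaussian $x^0$, with probability at least $1-2\eta$ we have $\|x^0\|\le R$ and*
$$\|x^k-x(t_k)\|\le\epsilon\quad\text{for }k=0,\dots,N .$$

**Proof** Take $\theta$ from Proposition 6.3, and $\tau$ and $\gamma$ from Lemma 6.4. Since $1+t_k=(1+\tau)^k$, we have $N\le1+2\tau^{-1}\log(1+T)$. Neither $N$ nor $\gamma$ depends on $p$. Choose the least $p$ with $2^{2-p}\gamma^{-N}\le\epsilon$, and then choose $\sigma$ as in Lemma 6.4. The bound on $pN$ follows.

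On the event of Proposition 6.3, induction using Lemma 6.4 gives
$$\|x^k-x(t_k)\|\le2^{1-p}\sum_{i<k}\gamma^{-i}\le2^{2-p}\gamma^{1-k}\le\epsilon\gamma$$
for all $k\le N$. In particular, the hypothesis of the lemma is maintained at every step. □

**Corollary 6.6** *Let $F$ satisfy (16), let $x^0$ be standard Gaussian, and let $\epsilon\in(0,\frac12)$.*

*(i) Algorithm 2 can be run for $\mathrm{poly}(n,d,1/\eta,\log(1/\epsilon))$ steps so that, with probability at least $1-3\eta$, we have $x^N\ne0$ and $\|F(x^N/\|x^N\|)\|\le\epsilon$.*

*(ii) Given $\kappa\ge1$, it can be run for $\mathrm{poly}(n,d,1/\eta,\log(\kappa/\epsilon))$ steps so that the following holds outside an event of probability at most $2\eta$. If $x_\infty$ is regular with modulus at most $\kappa$, then (2) converges quadratically from $x^N$ to a solution within $\epsilon$ of $x_\infty$.*

**Proof** For (i), put $a:=\eta/(3m)$ and $\epsilon_1:=\frac\epsilon2(\sqrt a/2)^d$. Apply Theorem 6.5 with accuracy $\epsilon_1$ and $T:=(R/\epsilon_1)^2$. By (14), $\|x(t_N)\|^2>a$ except with probability $\eta$. Then $\|x^N\|\ge\sqrt a/2$, while (9) and (17) give $\|F(x^N)\|\le2\epsilon_1$. The claim follows by homogeneity.

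For (ii), apply Theorem 6.5 with accuracy $\epsilon'/2$ and $T:=(4\kappa R/\epsilon')^2$, and use Lemma 5.1. □

The scaling in (16) adds only $O(d\log R)$ to the logarithms in this corollary, so the degree need not be bounded. The bounds count steps in exact arithmetic. We have not tried to optimize their exponents, and the value of $\sigma$ in Lemma 6.4 is far too small to be a practical recommendation.

## A Appendix

We prove Lemma 6.4. The letters $c_1,c_2,\dots$ denote sufficiently small positive absolute constants, and the constants implied by $O(\cdot)$ are absolute.

**Proof** Put $b:=1+t_k$ and $\bar x:=x(t_k)$, and use the time variable $s$ defined by $t=t_k+bs$. Let $\xi$ be as in Definition 6.2, and let $\omega:=\sqrt b\,F\circ\xi$. By (9) and (16), $\|\omega\|\le3R$. By Cauchy's estimates, the first two derivatives of $\xi$ and $\omega$ are $O(1)$ on the ball of radius $\frac12$.

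We first continue the trajectories near $\bar x$ to complex time. Consider the equation
$$\Gamma(y,s)\frac{dy}{ds}=-\tfrac12\,\omega'(y)^*\omega(y),\qquad\Gamma:=\xi'^*\xi'+(t_k/b+s)\,\omega'^*\omega' . \tag{25}$$
We have $\Gamma=\xi'^*G\xi'$. Wherever $\Gamma$ is invertible, so is $\xi'$, and (25) says that $x=\xi(y)$ solves (3). Since $\|J\|\le1$ at $\bar x$, we have $G(\bar x,t_k)\succeq\frac12(I+bJ^*J)$. Hence $\Gamma(0,0)\succeq\frac12\theta^2I$.

Replace $\bar y$ by an independent variable $\tilde y$, and adjoin the conjugate of (25). For $\|y\|,\|\tilde y\|,|s|\le c_1\theta^2$, we have $\|\Gamma^{-1}\|\le4/\theta^2$. The resulting vector field is holomorphic on this region and has size $O(R/\theta^2)$. On the region of half the size, its Lipschitz constant is $O(R/\theta^4)$.

We apply Cauchy's existence theorem and Gronwall's inequality. The solutions with $\|y(0)\|\le c_1\theta^2/4$ and $\tilde y(0)=\overline{y(0)}$ are holomorphic for $|s|\le r:=c_2\theta^4/R$. They stay in the smaller region, and they are $O(1)$–Lipschitz in $y(0)$. For real $s$, uniqueness gives $\tilde y=\bar y$, so they solve (25).

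The least singular value of $\xi'(0)$ is at least $\theta/\|\Phi_b'(\bar x)\|\ge\theta/(2\sqrt b)$. By the inverse function theorem, the condition $\|x^k-\bar x\|\le c_3\theta^3/b$ therefore gives $x^k=\xi(y^0)$ with
$$\|y^0\|\le\frac{4\sqrt b}\theta\|x^k-\bar x\|\le\frac{c_1\theta^2}4 .$$
This condition follows from $\|x^k-\bar x\|\le\gamma$ when $c\le c_3$.

Let $\hat x(s)$ be the trajectory that passes through $x^k$ at time $t_k$. It extends holomorphically to $|s|\le r$, with $\|\hat x(s)-\bar x\|\le1$. For $c$ small we have $\tau\le r/2$. The Lipschitz dependence and Cauchy's coefficient bounds then give
$$\|\hat x(\tau)-x(t_{k+1})\|\le\gamma^{-1}\|x^k-\bar x\|,\qquad\Big\|\hat x(\tau)-\sum_{j=0}^p\frac{\tau^j}{j!}\hat x^{(j)}(0)\Big\|\le2^{-p}. \tag{26}$$

It remains to compare this Taylor polynomial with Step 2 of the algorithm. The points $u^j$ are the Euler iterates, with step $\sigma$, for the equation $dx/ds=bV(x,t_k+bs)$. Complexify this field in the same way. By (17), the perturbation of $G$ has norm at most $\frac12$ when each variable moves by at most $1/(18b)$ from its initial value. On that region the field is holomorphic and bounded by $b$.

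Consequently $u^1,\dots,u^p$ are holomorphic functions of the step for $|\sigma|\le\sigma_0:=1/(18pb^2)$, and they remain within distance $1$ of $x^k$. In particular, $\|\Delta^ju^0\|\le2^j$ for $1\le j\le p$.

Let $\mathcal D$ denote differentiation along the field, with $s$ included among the variables. One Euler step changes any analytic function $f$ by $\sigma(\mathcal Df+\sigma f_1)$, where $f_1$ is analytic in the variables and in $\sigma$. Iterating this shows that $\sigma^{-j}\Delta^ju^0$ extends holomorphically to $\sigma=0$, with the value $\hat x^{(j)}(0)$. By the maximum principle and the Schwarz lemma,
$$\|\sigma^{-j}\Delta^ju^0-\hat x^{(j)}(0)\|\le2\Big(\frac2{\sigma_0}\Big)^j\frac\sigma{\sigma_0}\,.$$
If $c\le1/72$, then $\sigma\le(\sigma_0/4)^{p+1}$. Multiplying by $\tau^j/j!$ and summing over $j$, we obtain
$$\Big\|x^{k+1}-\sum_{j=0}^p\frac{\tau^j}{j!}\hat x^{(j)}(0)\Big\|\le4\Big(\frac2{\sigma_0}\Big)^p\frac\sigma{\sigma_0}\le2^{-p}.$$
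Together with (26), this proves the lemma. □
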